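# Optimal linear classification with the Matthews Correlation Coefficient: tight complexity under Gaussian features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matthews Correlation Coefficient (MCC) is a standard metric for imbalanced data. The form of its Bayes classifier is known, but not the cost of finding a good classifier when no model for the labels is assumed. We determine this cost for linear classifiers when the features are standard Gaussian in dimension $d$, the labels are arbitrary and the minority proportion $\pi$ is known. Our algorithm comes within $\varepsilon$ of the best linear MCC in time $d^{O(1/\varepsilon+\pi/\varepsilon^2)}$, up to a factor independent of $d$. The exponent is optimal up to a constant for statistical query algorithms, at every level of imbalance. It falls to $\Theta(1/\varepsilon)$ when $\pi\le\varepsilon$, or when the best linear MCC is at least a constant. In contrast, balanced accuracy and $F_1$ (for $\pi\le1/20$) require exponent $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$. So does, after scaling, every continuous monotone metric that has a constant optimal threshold and scores all random guesses equally. Slightly weaker lower bounds hold for all algorithms under the subexponential Learning with Errors assumption. The moving threshold of the MCC therefore gives it a computational advantage.

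## 1 Background

When one class is rare, accuracy rewards classifiers that ignore it, and metrics such as the MCC [1] are used instead. Building on [2, 3], Boughorbel, Jarray and El-Anbari [4] showed that the MCC is maximized by thresholding the conditional probability $\eta_x=\mathbb P(Y=1\mid X=x)$. The threshold depends on the optimal classifier itself, so they fit a logistic regression and tune the threshold on a grid. They compared the training time of this linear classifier with that of a weighted SVM. They closed by proposing to look for metrics that suit imbalanced data and have a constant threshold, in the hope of faster algorithms.

The guarantee in [4] needs a consistent estimate of $\eta_x$. Later work has studied the Bayes classifier as $\pi\to0$ [5], sample sizes for the balanced risk [6], and MCC maximization by integer programming [7]. These works do not say how much computation it takes to find a nearly optimal linear classifier when the logistic model is wrong. Nor do they say whether a constant threshold would help. We answer both questions for Gaussian features.

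### 1.1 Linear classifiers under arbitrary labels

Our benchmark is the same problem for accuracy. Under Gaussian features, polynomial regression reaches excess error $\varepsilon$ in time $d^{O(1/\varepsilon^2)}$ [8, 9]. Algorithms that return a halfspace were given in [10] and now attain the same exponent [11, 12]. This exponent is optimal for statistical queries [13], and nearly optimal under a lattice assumption [14]. Calling these learners with accuracy $\varepsilon$ inside a cost-sensitive reduction therefore gives an exponent of order at least $1/\varepsilon^2$. We show that the MCC falls below this barrier.

Several of our tools come from this literature:

- localization near a decision boundary [15, 16];
- averaging a halfspace over an unknown direction [10];
- rotating a candidate direction using low-degree moments [12, 17];
- band-limited approximation of a step function [9, 18];
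- hiding a direction to prove lower bounds [13, 14, 19].

The closest algorithm is that of [12, Theorem 5.3], which also uses intervals and rotations. Convexity of the chi-square statistic, which is proportional to the squared MCC, has been used for pruning in data mining [20]. Our new step is to make the curvature of the MCC pay for the error of a one-sided low-degree approximation, uniformly in $\pi$, and to show that this trade-off is the best possible.

Section 2 defines the problem and gives the algorithm. Section 3 states the lower bounds. The proofs of the three theorems are in the Supporting information.

## 2 MCC metric and linear classifiers

### 2.1 Definitions

Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $Y\in\{0,1\}$ depend on $X$ arbitrarily, with $\pi=\mathbb P(Y=1)\in(0,1/2]$. Let $Q$ be the law of $X$ given $Y=1$. Its density with respect to the Gaussian is $q=\eta_x/\pi\le1/\pi$.

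For a classifier $\theta:\mathbb R^d\to\{0,1\}$, put $\gamma(\theta)=\mathbb P(\theta=1)$ and let $Q(\theta)$ be its true positive rate. With $\sigma(\gamma)=\sqrt{\gamma(1-\gamma)}$ and $\kappa=\sqrt{\pi/(1-\pi)}$,

$$
\mathrm{MCC}(\theta)=\kappa\,\frac{Q(\theta)-\gamma(\theta)}{\sigma(\gamma(\theta))}.\tag{1}
$$

Constant classifiers have MCC zero and count as halfspaces. Let OPT be the largest MCC of a halfspace. To *maximize a metric to error $\varepsilon$* is to return, with probability at least $2/3$, a classifier whose score is at least that of the best halfspace minus $\varepsilon$.

A statistical query (SQ) [21] with tolerance $\tau$ returns $\mathbb E_Qf$ within $\tau$, for a chosen $f:\mathbb R^d\to[-1,1]$. Since $\pi$ and the law of $X$ are known, such queries can simulate queries about $(X,Y)$. Running times count operations on real numbers.

We write $\varphi$ and $\bar\Phi$ for the density and upper tail of $Z\sim\mathcal N(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

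### 2.2 Metrics with a constant threshold

Fix $\pi$, and write a metric as $M(a,b)$, where $a$ and $b$ are the true and false positive rates. We call $M$ *suitable* if it is continuous on $[0,1]^2$, strictly increasing in $a$ on the open square, and constant on the diagonal. The last condition says that all random guesses score equally. It is the test applied in [4]; see also [22]. The following elementary fact is related to the decision-theoretic case for linear metrics in [23].

**Proposition 1.** *Let $M$ be suitable. Suppose that for some $\delta\in(0,1)$ the rule $\mathbf 1\{\eta_x>\delta\}$ maximizes $M$ for every finitely supported distribution with minority proportion $\pi$. Then $\delta=\pi$. Moreover, there is a strictly increasing $\psi$ such that $M=\psi(Q(\theta)-\gamma(\theta))$ whenever $Q(\theta)\ge\gamma(\theta)$, and $M\le\psi(0)$ otherwise.*

*Proof.* Take two points with masses $(a,1-a)$ in class 1 and $(\frac12,\frac12)$ in class 0, where $a$ is slightly above $\frac12$. If $\delta\ne\pi$, the rule is constant and is beaten by selecting the first point. So $\delta=\pi$.

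Now let $0<b<a<a+y<1$. Take three points with masses $(a,y',1-a-y')$ in class 1 and $(b,y,1-b-y)$ in class 0. For $y'=y$ the rule selects only the first point, so $M(a,b)\ge M(a+y,b+y)$. For $y'$ slightly above $y$ it selects the first two, and continuity gives the reverse inequality. Hence on $a\ge b$ the metric depends only on $(1-\pi)(a-b)=Q(\theta)-\gamma(\theta)$. Monotonicity gives the rest. ∎

The metrics sought in [4] are thus, above chance level, increasing functions of balanced accuracy $(a+1-b)/2$. Their level curves are straight lines, as are those of $F_1=2\pi Q(\theta)/(\pi+\gamma(\theta))$.

The level curve $\mathrm{MCC}=\mu>0$ is instead the strictly concave graph $Q=\gamma+(\mu/\kappa)\sigma(\gamma)$. Its slope at the optimal classifier, multiplied by $\pi$, is the threshold derived in [4].

### 2.3 Optimal linear classifier for the MCC metric

Let $0<\varepsilon\le\rho\le1/20$, where $\rho$ is a known lower bound on OPT. Put

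$$
K=\frac1\varepsilon+\frac{\pi}{\rho\varepsilon},\qquad \Lambda=\log\log\frac{20}\pi .
$$

**Theorem 1. (Upper bound)** *Suppose that $X\sim\mathcal N(0,I_d)$ and $\mathrm{OPT}\ge\rho$. Given $\pi,\rho,\varepsilon$, Algorithm 1 maximizes the MCC to error $\varepsilon$ and returns a halfspace. It uses $d^{O(K)}\Lambda^2$ minority examples. Its expected running time, including their collection, is*

$$
d^{O(K)}\,(1/\varepsilon)^{\rho^{-O(1)}/\varepsilon}\,\Lambda^2/\pi .
$$

*It can also be run with statistical queries of tolerance $d^{-O(K)}$.*

For constant $\rho$ the time is $(d/\varepsilon)^{O(1/\varepsilon)}\Lambda^2/\pi$. If no lower bound on OPT is known, we run the algorithm with both parameters equal to $\varepsilon/2$. This gives error $\varepsilon$ with exponent $O(1/\varepsilon+\pi/\varepsilon^2)$, as checked at the end of S3.

The idea is simplest for constant $\rho$. Suppose that a candidate direction $u$ makes a small, suitably scaled angle $R$ with the optimal one. Averaging the optimal halfspace over the missing direction gives a mixture of thresholds along $u$. Moments of degree above $k$ can hide a gain of order $R/\sqrt k$ over this mixture. By curvature, however, the best threshold beats the mixture by order $R^2$. Moments of degree at most $k$ therefore reveal a useful rotation until the loss is of order $\max_R(R/\sqrt k-R^2)\asymp1/k$.

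We now specify the moments. The large absolute constants $C_1,\dots,C_5$ are fixed in this order in the proof. Set

$$
\Omega=\sqrt{C_3K},\quad k=\lceil e^2\Omega^2\rceil,\quad N=\lceil\varepsilon^{-C_4}\rceil,\quad \omega=\min(1,\pi\varepsilon^{-C_2})/N .
$$

Let $\ell$ be the least even integer with $2^\ell\ge8/\rho^2$. For a unit vector $u$, define *slabs* and *tails* by

$$
S_i=\{x:(i-1)\omega\le\bar\Phi(u\cdot x)<i\omega\},\qquad U_p=\{x:\bar\Phi(u\cdot x)<\pi e^{p\ell}\}.
$$

Here $1\le i\le N$, and $p=2,4,8,\dots$ runs up to $C\log(1/(\pi\rho))$.

Let $h_j$ be the orthonormal Hermite polynomials, and let $x_\perp$ be the projection of $x$ on $u^\perp$. Let $\mathbf H_j$ be the symmetric Hermite tensor on $u^\perp$, so that $\langle\mathbf H_j(x_\perp),v^{\otimes j}\rangle=h_j(v\cdot x)$ for unit $v\perp u$. The *moment tensors* of $u$ are

$$
T_{S,j}=\mathbb E_Q[\mathbf 1_S\mathbf H_j(X_\perp)]\quad(1\le j\le k),\qquad T_{p,j}=p^{-\ell/2}\,\mathbb E_Q[\mathbf 1_{U_p}\mathbf H_j(X_\perp)]\quad(1\le j\le\ell),
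$$

where $S$ is a slab. Tensor norms are Frobenius norms.

**Algorithm 1: MCC maximization over halfspaces.**

1. Start with the list $\{\pm e_1,\dots,\pm e_d\}$.
2. Repeat the following $L=\lceil\rho^{-C}(1/\varepsilon+\Lambda)\rceil$ times, each time with a fresh batch of minority examples.
   - For every $u$ in the current list, estimate each moment tensor. Flatten the estimate $\hat T$ into a matrix whose rows correspond to its first index.
   - If $\hat T\ne0$, take each left singular vector $g$ whose singular value is at least $\varepsilon^C\|\hat T\|$.
   - Put $u\cos\zeta\pm g\sin\zeta$ in the next list, for $\zeta=1,\frac12,\frac14,\dots$ down to $\varepsilon^C/\log(20/\pi)$.
3. Consider the constant classifiers and all halfspaces $\mathbf 1\{\bar\Phi(u\cdot x)<i\omega\}$ with $u$ in any list, $i\le N$ and $\sigma(i\omega)\ge\rho\kappa/8$. Estimate (1) on a fresh batch and return the best one.

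## 3 Results on optimality

We call a maximization problem *$K$-hard* if both statements below hold, even for algorithms that may return any classifier.

**(a)** For $d\ge\varepsilon^{-C}$, every SQ algorithm needs $\exp(c\sqrt d)$ queries or tolerance at most $d^{-cK}$.

**(b)** Assume subexponential hardness of Learning with Errors (LWE), in the form of [14, Assumption 2.3], and fix $\nu\in(0,1)$. In the range $\log^2d\le K\le\sqrt d$ and $\pi\ge1/d$, no algorithm runs in time $d^{O((K/\log d)^\nu)}$. This time includes evaluating the returned classifier.

Below, the features are standard Gaussian and $\varepsilon$ is at most a small absolute constant.

**Theorem 2. (Optimality of the exponent)** *For all $\pi\le1/2$ and $\varepsilon\le\rho\le1/20$, maximizing the MCC to error $\varepsilon$, given that $\mathrm{OPT}\ge\rho$, is $K$-hard with $K=1/\varepsilon+\pi/(\rho\varepsilon)$.*

**Theorem 3. (Straight level curves cost more)** *Let $K'=\varepsilon^{-2}/\log(1/\varepsilon)$. The following problems are $K'$-hard.*

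1. *For any $\pi\le1/2$, maximizing a metric as in Proposition 1 to error $\Delta\varepsilon$, where $\Delta=\psi(1/50)-\psi(1/100)$. For balanced accuracy, $\Delta\ge1/200$.*
2. *For any $\pi\le1/20$, maximizing $F_1$ to error $\varepsilon$.*

*This remains true given that some halfspace has $Q(\theta)-\gamma(\theta)\ge1/200$ in the first case, or $F_1\ge1/10$ in the second.*

**Table 1. Exponent of $d$ for SQ algorithms under Gaussian features.**

| Metric | Condition | Exponent |
|---|---|---|
| MCC | none | $\Theta(1/\varepsilon+\pi/\varepsilon^2)$ |
| MCC | $\pi\le\varepsilon$, or $\mathrm{OPT}\ge1/20$ | $\Theta(1/\varepsilon)$ |
| Balanced accuracy | any $\pi\le1/2$ | $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ |
| $F_1$ | any $\pi\le1/20$ | $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ |

## 4 Conclusion

For Gaussian features and arbitrary labels, we have determined the SQ exponent of linear MCC maximization at every level of imbalance. The number of minority examples used depends on $\pi$, apart from the exponent, only through $(\log\log(20/\pi))^2$. A constant threshold removes the grid search of [4]. On strongly imbalanced data, however, it nearly squares the exponent needed to find the direction.

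Algorithm 1 establishes a complexity bound and is not meant for practical use. We do not claim that its dimension-free factor is optimal for small $\rho$. Other feature distributions remain open.

## Supporting information

### S1. Preliminary lemmas

Since $\varepsilon\le\rho\le1/20$, constants can be absorbed into powers of $\rho$ or $\varepsilon$. We use the Mills ratio estimate

$$
c(1+|r|)\le\frac{\varphi(r)}{\sigma(\bar\Phi(r))^2}\le C(1+|r|).\tag{2}
$$

The middle term is the rate at which the log-odds of $\bar\Phi(r)$ decreases. We also use Gaussian hypercontractivity [24]: a polynomial $g$ of degree at most $j$ satisfies $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for $p\ge2$.

**Lemma 1.** *If $\mathrm{MCC}(\theta)\ge\rho$ and $\gamma=\gamma(\theta)$, then*

$$
\sigma(\gamma)\ge\rho\kappa/2,\quad Q(\theta)\ge\rho^2/2,\quad\gamma\le2\pi/\rho^2,\quad1-\gamma\ge\rho^2/2.
$$

*Proof.* Let $o=\sqrt{\gamma/(1-\gamma)}$. Inserting $Q(\theta)\le\gamma/\pi$ and $Q(\theta)\le1$ in (1) gives $\rho\kappa\le o\le\kappa/\rho$. Now use $\kappa\le1$, $\sigma=1/(o+1/o)$, $Q(\theta)\ge\rho\sigma/\kappa$, $\gamma\le o^2$ and $1-\gamma=1/(1+o^2)$. ∎

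**Lemma 2. (Gain from curvature)** *Let $\alpha$ be an acute angle and $t\in\mathbb R$. Put $\gamma=\bar\Phi(t)$, $R=(1+|t|)\sin\alpha$ and $\Gamma=\bar\Phi\big((t+Z\sin\alpha)/\cos\alpha\big)$. Then $\mathbb E\Gamma=\gamma$ and*

$$
\mathbb E\sigma(\Gamma)\le\sigma(\gamma)\big(1-c\min(1,R^2)\big).
$$

*If $R\le1/2$, then $\operatorname{Var}\Gamma\le CR^2\gamma^2$.*

*Proof.* The mean follows from rotation invariance. By symmetry we may take $t\ge0$ for the displayed inequality. Expanding the square gives

$$
\sigma(\gamma)\,\mathbb E\sigma(\Gamma)=\sigma(\gamma)^2-\tfrac12\mathbb E\Big(\sqrt{\gamma(1-\Gamma)}-\sqrt{\Gamma(1-\gamma)}\Big)^2 .
$$

On $\{Z\ge1\}$, (2) gives $\Gamma\le\bar\Phi(t+\sin\alpha)\le\gamma e^{-cR}$. The difference inside the square is then at least $\sigma(\gamma)(1-e^{-cR/2})$, which proves the inequality.

For the variance, the Gaussian Poincaré inequality and a Gaussian integral give

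$$
\operatorname{Var}\Gamma\le\tan^2\!\alpha\;\mathbb E\,\varphi\Big(\frac{t+Z\sin\alpha}{\cos\alpha}\Big)^2\le\tan^2\!\alpha\;\varphi(t)^2e^{t^2\sin^2\alpha}.
$$

Now apply (2). ∎

**Lemma 3.** *For each integer $m\ge1$ there are a constant $C(m)$ and a smooth function $G$ such that $\|G^{(j)}\|_\infty\le C(m)$ for all $j\ge0$, and*

$$
0\le G(y)-\mathbf 1\{y\ge0\}\le C(m)(1+|y|)^{-2m}.
$$

*Proof.* Let $g(y)=\sin(y/(2m+2))/y$. Let $G_0$ be the distribution function with density proportional to $g^{2m+2}$. It differs from the step function by $O_m((1+|y|)^{-2m-1})$.

The sum $g(y)^{2m}+g(y-1)^{2m}$ lies between two positive multiples of $(1+|y|)^{-2m}$, because the two sines have no common zero. Add a large multiple of this sum to $G_0$. The result is bounded on $\mathbb R$ and entire of exponential type at most 1, so Bernstein's inequality bounds all its derivatives. ∎

**Lemma 4.** *The moment tensors satisfy $\sum_{j\ge0}\|T_{S,j}\|^2\le(\omega/\pi)^2$, with the definition extended to all $j$, and $\|T_{p,j}\|\le e^\ell$. Each entry of each integrand has second moment at most $(2e)^\ell\le\rho^{-C}$ under $Q$.*

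*Proof.* Restrict $Q$ to a slab or a tail, and let $f$ be the density of $X_\perp$ with respect to the Gaussian on $u^\perp$. The entries of $\mathbf H_j$ have Gaussian $L^2$ norm at most 1.

For a slab, $0\le f\le\omega/\pi\le1$. This gives the second moments, and Parseval's identity gives the norm bound.

For a tail, $\|f\|_1\le1$ and $f\le e^{p\ell}$, so $\|f\|_{p/(p-1)}\le e^\ell$. Let $g$ have degree at most $\ell$ and $\|g\|_2\le1$. Hölder's inequality and hypercontractivity give $|\mathbb Efg|\le e^\ell p^{\ell/2}$ and $\mathbb Efg^2\le e^\ell(2p)^\ell$. Scaling by $p^{-\ell/2}$ finishes the proof. ∎

### S2. A bad direction has a useful moment

By Lemma 1 and compactness, an optimal halfspace $\theta^*=\mathbf 1\{w\cdot x>t\}$ exists, with $\|w\|=1$. Write $\gamma=\bar\Phi(t)$ and $\sigma=\sigma(\gamma)$. Lemma 1 gives $|t|\le C\sqrt{\log(1/(\pi\rho))}$.

Put $\mu=\mathrm{OPT}-\varepsilon/2\in[\rho/2,1]$. Call a unit vector $u$ *good* if some classifier $\mathbf 1\{u\cdot x>r\}$ has MCC at least $\mu$, and *bad* otherwise.

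**Proposition 2.** *Let $u$ be bad, with $u\cdot w>0$. Write $w=u\cos\alpha+v\sin\alpha$, with $\alpha$ acute and $v\perp u$ a unit vector. Put $R=(1+|t|)\sin\alpha$. Then some moment tensor $T$ of $u$, of order $j$, satisfies*

$$
|\langle T,v^{\otimes j}\rangle|\ge\max\big(\beta\|T\|,\varepsilon^C\big),\qquad\beta=\rho^{C_5}\big(\min(1,R)+\varepsilon/R\big).
$$

*Proof.* Put $s=u\cdot X$, $z=v\cdot X$ and $\xi=z\cos\alpha-s\sin\alpha$. Then

$$
s=(w\cdot X)\cos\alpha-\xi\sin\alpha,\qquad z=(w\cdot X)\sin\alpha+\xi\cos\alpha .
$$

Under the Gaussian, $\xi$ is independent of $w\cdot X$. Since $q\le1/\pi$ and $\gamma/\pi\le2/\rho^2$, for $y\ge0$ we have

$$
Q\big(\theta^*=1,\ \text{and}\ w\cdot X>|t|+y\ \text{or}\ |\xi|>y\big)\le6\rho^{-2}e^{-y^2/2}.\tag{3}
$$

Let $R_0=C_1\sqrt{\log(1/\rho)}$.

**Case 1: $R>R_0$.** Since $1-\gamma\ge\rho^2/2$ and $C_1$ is large, we must have $t\ge1$. Take $y=4\sqrt{\log(1/\rho)}\le R/4$. By (3) and Lemma 1, with $Q$-probability at least $\rho^2/4$,

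$$
z\ge t\sin\alpha-y\ge R/4\quad\text{and}\quad s>r:=t\cos\alpha-y\sin\alpha .
$$

We have $t-r\le t\sin^2\alpha+y\sin\alpha$, and $\varphi/\bar\Phi\le C(1+t)$ on $(-\infty,t]$. Hence $\bar\Phi(r)\le\pi e^{C'R^2}$ for an absolute constant $C'\ge1$.

Take $C_1$ so large that $R_0\ge8\sqrt\ell$. Choose the power of two $p$ with $C'R^2\le p\ell<2C'R^2$. It lies in the range used by the algorithm, and $U_p\supseteq\{s>r\}$. As $\ell$ is even,

$$
\mathbb E_Q[\mathbf 1_{U_p}z^\ell]\ge(\rho^2/4)(R/4)^\ell\ge2(R/8)^\ell .
$$

Each Hermite coefficient of $z^\ell$ has absolute value at most $\|Z^\ell\|_2\le\ell^{\ell/2}\le(R/8)^\ell$. After removing the constant term, we find $1\le j\le\ell$ with

$$
|\langle T_{p,j},v^{\otimes j}\rangle|\ge\frac1\ell\Big(\frac{R^2}{64\,p\ell}\Big)^{\ell/2}\ge\rho^C .
$$

Since $\|T_{p,j}\|\le e^\ell\le\rho^{-C}$, this case is proved.

**Case 2: $R\le R_0$.** Put $a(s)=(t-s\cos\alpha)/\sin\alpha$, so that $\theta^*=\mathbf 1\{z>a(s)\}$.

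*Step 1: localization.* Let $A=(C_1+8)\sqrt{\log(1/\varepsilon)}$. Apply (3) with $y=4\sqrt{\log(1/\varepsilon)}$. Outside the event in (3), $\theta^*=1$ implies $z\le R+2y\le A$. Thus

$$
Q(\theta^*=1,\ a(s)>A)\le\varepsilon^4 .
$$

The set $\{a(s)\le A\}$ is an upper tail in $s$. Its Gaussian mass is at most $\gamma/\bar\Phi(A)\le\pi\varepsilon^{-C_2}$ for large $C_2$, so the slabs cover it up to a null set.

Call a slab *regular* if $|a|\le A$ on it and $a$ varies on it by at most $1/\Omega$. Any other slab that meets $\{|a|\le A\}$ contains a point where $a$ equals $\pm A$ or a multiple of $1/\Omega$ in $[-A,A]$. There are at most $2A\Omega+3$ such slabs, each of $Q$-mass at most $\varepsilon^{C_4-C_2}$. Choosing $C_4$ after $C_3$, we make their total $Q$-mass at most $\varepsilon^4$.

*Step 2: one-sided approximation.* Take $G$ from Lemma 3, with a constant $m$ such that $\varepsilon^{(2m-1)/4}\le\varphi(A)$. Take $C_3$ so large that $A\le\sqrt\Omega$. The constants $c,C$ in Steps 2 and 3 do not depend on $C_3$.

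For $|a|\le A$, put $f_a(z)=G(\Omega(z-a))\ge\mathbf 1\{z\ge a\}$. Then

$$
\mathbb Ef_a(Z)-\bar\Phi(a)\le\frac C\Omega\int\frac{\varphi(a+y/\Omega)}{(1+|y|)^{2m}}\,dy\le\frac{C\varphi(a)}\Omega .
$$

Indeed, $\varphi(a+y/\Omega)\le e\varphi(a)$ for $|y|\le\sqrt\Omega$, and the rest of the integral is at most $C\Omega^{-(2m-1)/2}\le C\varphi(A)$. Since $f_a$ is bounded and $A/\Omega$ is small, it follows that

$$
\mathbb Ef_a(Z)\le\bar\Phi(a-C/\Omega),\qquad\operatorname{Var}f_a(Z)\le C\varphi(a).\tag{4}
$$

The Hermite coefficients of $f_a$ satisfy

$$
\sum_{j>k}\hat f_a(j)^2\le\frac{\|f_a^{(k)}\|_2^2}{k!}\le\frac{C\Omega^{2k}}{k!}\le Ce^{-k}.\tag{5}
$$

For a regular slab $S$, let $a_S=\inf_Sa$ and $f_S=f_{a_S}$. On $S$ we have $\theta^*\le f_S(z)$ and $\mathbb Ef_S(Z)\le\bar\Phi(a(s)-b)$, where $b=C/\Omega$. On $\{a(s)<-A\}$ we have $1\le\bar\Phi(a(s)-b)+\varepsilon^4$. Adding the contributions gives

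$$
Q(\theta^*)\le3\varepsilon^4+\mathbb E_Q\bar\Phi(a(s)-b)+D,\tag{6}
$$

where

$$
D=\sum_{S\text{ regular}}\mathbb E_Q\big[\mathbf 1_S\,(f_S(z)-\mathbb Ef_S(Z))\big].
$$

*Step 3: curvature pays for the approximation.* Let $B(y)=y+(\mu/\kappa)\sigma(y)$. Since $u$ is bad, $Q(s>r)\le B(\bar\Phi(r))$ for all $r$. Also $Q(\theta^*)=B(\gamma)+\varepsilon\sigma/(2\kappa)$.

Put $t'=t-b\sin\alpha$ and $\gamma'=\bar\Phi(t')$. For fixed $s$,

$$
\bar\Phi(a(s)-b)=\mathbb P_Z\big(s>(t'+Z\sin\alpha)/\cos\alpha\big).
$$

For large $C_3$, both $b$ and $bR_0$ are as small as we wish, since $b\le C\sqrt{\varepsilon/C_3}$. In particular $(1+|t'|)\sin\alpha\ge R/2$, and Lemma 2 gives

$$
\mathbb E_Q\bar\Phi(a(s)-b)\le\gamma'+(\mu/\kappa)\,\sigma(\gamma')\big(1-c\min(1,R^2)\big).
$$

By (2), $\gamma'\le\gamma+CbR\sigma^2$ and $\sigma(\gamma')\le\sigma(1+CbR)$. Therefore

$$
\frac\kappa\sigma\Big(Q(\theta^*)-\mathbb E_Q\bar\Phi(a(s)-b)\Big)\ge\frac\varepsilon2+c\mu\min(1,R^2)-CbR(\mu+\kappa\sigma).\tag{7}
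$$

The definition of $K$ gives $K\ge\mu/\varepsilon$ and $K\ge\kappa^2/(4\mu\varepsilon)$. Hence

$$
b(\mu+\kappa)\le C\sqrt{\mu\varepsilon/C_3}.
$$

For large $C_3$, the last term of (7) is then at most half the sum of the other two. For $R\le1$ this follows from $\varepsilon+\mu R^2\ge2R\sqrt{\mu\varepsilon}$. For $R>1$ it follows because $bR\le bR_0$ is small, $R\sigma\le C$ and $\varepsilon\le2\mu$.

Combining (6), (7) and $\sigma/\kappa\ge\rho/2$, we obtain

$$
D\ge c\rho^2\big(\varepsilon+\min(1,R^2)\big).\tag{8}
$$

*Step 4: choosing one tensor.* The Hermite expansion gives

$$
D=\sum_{S\text{ regular}}\ \sum_{j\ge1}\hat f_S(j)\,\langle T_{S,j},v^{\otimes j}\rangle .
$$

By (5) and Lemma 4, the terms with $j>k$ contribute at most $Ce^{-k/2}\varepsilon^{-C_2}$. This is at most $D/2$ for large $C_3$.

By (4), Lemma 4 and the Cauchy–Schwarz inequality,

$$
\sum_{S,\,j\ge1}|\hat f_S(j)|\,\|T_{S,j}\|\le\frac C\pi\sum_S\omega\sqrt{\varphi(a_S)}\le\frac C\pi\,\mathbb E\,\varphi\big(a(Z)/\sqrt2\big).
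$$

The last expectation equals $\sqrt2\sin\alpha$ times the $\mathcal N(0,1+\sin^2\alpha)$ density at $t$. It is thus at most $\sqrt2\sin\alpha\,\varphi(t)e^{R^2/2}$. By (2) and Lemma 1, the sum is at most $CRe^{R_0^2/2}\gamma/\pi\le R\rho^{-C}$. In addition, $\sum_{S,\,j\le k}|\hat f_S(j)|\le CNk$.

If every $T_{S,j}$ with $j\le k$ violated the conclusion, we would have

$$
D/2\le\beta R\rho^{-C}+CNk\,\varepsilon^{C''},
$$

where $C''$ is the exponent of $\varepsilon$ in the statement. For large $C_5$ and $C''$ this contradicts (8). ∎

### S3. Proof of Theorem 1

**One rotation.** Let $u,v,T,\beta$ be as in Proposition 2. Its conclusion forces $\beta\le1$. Suppose that $\|\hat T-T\|\le\frac12|\langle T,v^{\otimes j}\rangle|$. Then $|\langle\hat T,v^{\otimes j}\rangle|\ge\beta\|\hat T\|/3$.

After flattening, the matrix $\hat T\hat T^\top/\|\hat T\|^2$ has trace 1, and its quadratic form at $v$ is at least $\beta^2/9$. Eigenvalues below $\beta^2/18$ contribute at most $\beta^2/18$. So some eigenvector $g\perp u$, with eigenvalue at least $\beta^2/18$, has $(g\cdot v)^2\ge\beta^2/18$. The algorithm keeps it, since $\beta\ge\rho^{C_5}\sqrt\varepsilon$. Choose its sign so that $g\cdot v>0$.

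Define $r\in(0,1]$ and an acute angle $\zeta_*$ by

$$
r\cos\zeta_*=\cos\alpha,\qquad r\sin\zeta_*=(g\cdot v)\sin\alpha .
$$

Then $\zeta_*\ge c\beta R/(1+|t|)\ge\varepsilon^C/(1+|t|)$, so the algorithm tries some $\zeta\in[\zeta_*/2,\zeta_*]$. For $u'=u\cos\zeta+g\sin\zeta$ we have $u'\cdot w=r\cos(\zeta_*-\zeta)>0$. Since $\sin^2(\zeta_*/2)\le\frac12\sin^2\zeta_*$,

$$
(u'\cdot w)^2\ge\cos^2\alpha+\tfrac12(g\cdot v)^2\sin^2\alpha .
$$

The new scaled angle therefore satisfies $R'^2\le(1-\beta^2/36)R^2$.

**Number of rotations.** One initial vector has positive inner product with $w$. Follow the rotations above from it until a good direction appears. The number of steps taken with $R\in(2^{i-1},2^i]$ is at most

$$
C\rho^{-2C_5}\big(\min(1,2^i)+\varepsilon2^{-i}\big)^{-2}.
$$

For $i\le0$ we use $\sum_i\min(4^{-i},4^i/\varepsilon^2)\le C/\varepsilon$. There are at most $1+\log_2(1+|t|)$ relevant positive $i$. Hence a good direction appears within $L$ steps.

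**Estimation.** The direction followed at a given step depends only on earlier batches. A tensor has at most $d^k$ entries. By Lemma 4 and Chebyshev's inequality, a batch of $d^k\varepsilon^{-C}L$ examples estimates the one tensor we need well enough, except with probability $1/(6L)$. All batches together contain $d^{O(K)}\Lambda^2$ examples.

**Selection.** A good direction has a threshold with MCC at least $\mu\ge\rho/2$. By Lemma 1, this threshold has $\sigma\ge\rho\kappa/4$, and its Gaussian mass lies in the range of the grid. Rounding it to the grid changes $Q-\gamma$ by at most $2\omega/\pi$ and $\sigma^2$ by at most $\omega$. For large $C_4$, the rounded classifier is admitted in step 3 and loses at most $\varepsilon/4$.

By the VC inequality, $O(d/(\rho\varepsilon)^2)$ examples estimate $Q$ on all halfspaces within $\rho\varepsilon/64$, with probability at least $5/6$. Every estimate in step 3 is then within $\varepsilon/8$. The total loss is at most $\varepsilon/2+\varepsilon/4+2\varepsilon/8=\varepsilon$.

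This last estimate does not use $\mathrm{OPT}\ge\rho$. Since the constant classifiers are candidates, it shows that the output has MCC at least $-\varepsilon/8$ in any case. This proves the remark after Theorem 1.

**Cost.** Each direction has at most $(\Lambda/\varepsilon)^C$ successors, so the computation takes time $d^{O(K)}(\Lambda/\varepsilon)^{O(L)}$. If $\Lambda\le1/\varepsilon$, the last factor is at most $(1/\varepsilon)^{\rho^{-C}/\varepsilon}$. Otherwise its logarithm is at most $\rho^{-C}\Lambda^2\le\rho^{-2C}+\Lambda^4$, and $e^{\Lambda^4}\le C/\pi$. Collecting one minority example takes $1/\pi$ draws on average.

**Statistical queries.** Truncate each tensor entry at $\pm\tau^{-1/2}$. By Lemma 4, one query of tolerance $\tau$ then estimates its mean within $\rho^{-C}\sqrt\tau$. So $\tau=d^{-O(K)}$ suffices, also for step 3. ∎

### S4. Proofs of Theorems 2 and 3

**A family of distributions.** Fix $\gamma\le1/8$ and let $\bar\Phi(t)=\gamma$. Let $B:[0,1]\to[0,1]$ be concave and Lipschitz, with $B(0)=0$, $B(1)=1$ and slopes in $[0,2/(3\pi)]$.

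Put $s=x_1$, and let $Q_0$ have density $q_0(s)=B'(\bar\Phi(s))$ with respect to the Gaussian. Then $Q_0(s>r)=B(\bar\Phi(r))$. By the Neyman–Pearson lemma,

$$
Q_0(\theta)\le B(\gamma(\theta))\quad\text{for every classifier }\theta.\tag{9}
$$

For small $R>0$, define $\alpha$ by $(1+t)\sin\alpha=R$. Let $a(s)$ and $\Gamma$ be as before. In this section $\Omega\ge C$ is a free parameter. Let $\chi$ be a function such that, for $|a|\le1$,

$$
|\chi(a,z)|\le2,\qquad\mathbb E\chi(a,Z)=0,\qquad\mathbb E[\chi(a,Z)\mathbf 1\{Z>a\}]\ge c/\Omega.\tag{10}
$$

Two choices of $\chi$ are given below. For a unit vector $v\perp e_1$, let $Q_v$ have density

$$
q_v(x)=q_0(s)\big(1+D_v(x)\big),\qquad D_v(x)=\tfrac14\mathbf 1\{|a(s)|\le1\}\,\chi(a(s),v\cdot x).
$$

Then $\eta_x=\pi q_v(x)\in[0,1]$ defines labels with minority proportion exactly $\pi$.

Let $\theta_v=\mathbf 1\{v\cdot x>a(s)\}$, a halfspace of Gaussian mass $\gamma$. By (2), $\Gamma\in(\gamma/2,2\gamma)$ whenever $|Z|\le c/R$. Likewise, the band $\{|a(s)|\le1\}$ has Gaussian mass at least $cR\gamma$, and $\bar\Phi(s)\in(\gamma/2,2\gamma)$ on it. Writing $B'_*$ for the least slope of $B$ on that interval, we get

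$$
Q_v(\theta_v)\ge\mathbb EB(\Gamma)+cR\gamma B'_*/\Omega.\tag{11}
$$

For each problem we now choose $\gamma$, $B$ and $R$ with the following property. If $\Omega\le c\sqrt K$ (or $\Omega\le c\sqrt{K'}$ in Theorem 3), then every acceptable output $\theta$ for $Q_v$ satisfies

$$
Q_v(\theta)-Q_0(\theta)\ge\varepsilon^2/2.\tag{12}
$$

In each case we specify $B$ on $[\gamma/2,2\gamma]$ and interpolate linearly to $(0,0)$ and $(1,1)$.

**The MCC.** If $\rho\ge\pi$, take $(\gamma,\mu)=(\pi/4,1/20)$. Otherwise take $(\gamma,\mu)=(1/8,\rho)$. In both cases $\mu\ge\rho$ and

$$
(\pi\gamma+\mu^2)/(\mu\varepsilon)\ge cK .
$$

Put $\lambda=\mu/\kappa$ and $B(y)=y+\lambda\sigma(y)$ on $[\gamma/2,2\gamma]$. All slopes lie between $1-2\lambda\sqrt\gamma\ge0$ and $1+\lambda\sqrt{2/\gamma}\le2/(3\pi)$. Also $B'_*\ge1+\lambda/(6\sqrt\gamma)$. Since $B(y)\le y+\lambda\sigma(y)$ everywhere, (9) shows that every classifier has MCC at most $\mu$ under $Q_0$.

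For all $y\in[0,1]$,

$$
B(y)\ge B(\gamma)+B'(\gamma)(y-\gamma)-C\lambda\gamma^{-3/2}(y-\gamma)^2 .
$$

On the middle interval this follows from $|\sigma''|=1/(4\sigma^3)$. Outside it, use $|B'-1|\le C\lambda/\sqrt\gamma$ and $|y-\gamma|\ge\gamma/2$. Lemma 2 and (11) now give, under $Q_v$,

$$
\mathrm{MCC}(\theta_v)\ge\mu-C\mu R^2+cR(\sqrt{\pi\gamma}+\mu)/\Omega .
$$

Let $R$ be a small constant times $\sqrt{\varepsilon/\mu}$. The right side is then at least $\mu-C\varepsilon+c\varepsilon\sqrt K/\Omega\ge\mu+2\varepsilon$. In particular $\mathrm{OPT}\ge\rho$.

An acceptable $\theta$ has MCC at least $\mu+\varepsilon$ under $Q_v$ and at most $\mu$ under $Q_0$. By (1) and Lemma 1, $Q_v(\theta)-Q_0(\theta)\ge\varepsilon\rho/2$, which gives (12).

**Straight level curves.** Suppose that $B$ is affine on $[\gamma/2,2\gamma]$, that all its slopes are at most $9B'_*$, and that $\gamma B'_*\ge1/80$. By Lemma 2 and the Cauchy–Schwarz inequality,

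$$
B(\gamma)-\mathbb EB(\Gamma)\le CB'_*\,\mathbb E\big[|\Gamma-\gamma|\mathbf 1\{|Z|>c/R\}\big]\le CB'_*\gamma Re^{-c/R^2}.
$$

Let $R$ be a small constant times $1/\sqrt{\log(1/\varepsilon)}$, so that $e^{-c/R^2}\le\varepsilon^2$. For $\Omega\le c\sqrt{K'}$, (11) gives

$$
Q_v(\theta_v)\ge B(\gamma)+2\varepsilon.\tag{13}
$$

For a metric as in Proposition 1, cover $[1/100,1/50]$ by at most $1/\varepsilon$ consecutive intervals of length $\varepsilon$. One of them gives $\lambda\in[1/200,1/50]$ with $\psi(\lambda+2\varepsilon)-\psi(\lambda+\varepsilon)\ge\Delta\varepsilon$. Take $\gamma=1/8$ and $B(y)=y+\lambda$ on the middle interval. The three slopes are $1+16\lambda$, $1$ and $1-4\lambda/3$, which meet all the requirements. By (13), an acceptable $\theta$ has $Q_v(\theta)-\gamma(\theta)\ge\lambda+\varepsilon$. By (9), $Q_0(\theta)-\gamma(\theta)\le\lambda$. This gives (12).

For $F_1$, take $\gamma=\pi/4$ and $B(y)=(\pi+y)/(20\pi)$ on the middle interval. The slopes are $9/(20\pi)$, $1/(20\pi)$ and a number in $[0,1]$, which meet the requirements for $\pi\le1/20$. Under $Q_0$, every classifier has $F_1\le1/10$. Under $Q_v$, (13) gives $F_1(\theta_v)\ge1/10+3\varepsilon$. For a fixed classifier, $F_1$ increases by at most twice the increase in $Q(\theta)$, so (12) follows.

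It remains to deduce (a) and (b) from (12). From now on $K$ stands for either exponent, and $\Omega$ lies between two small constant multiples of $\sqrt K$. Two integrations by parts give

$$
\mathbb E[\sin(\Omega(Z-a))\mathbf 1\{Z>a\}]=\varphi(a)/\Omega+O(\Omega^{-2}).\tag{14}
$$

**Statistical queries.** Let $k=\lfloor\Omega^2/12\rfloor$. The Hermite coefficients of $e^{i\Omega z}$ are $e^{-\Omega^2/2}(i\Omega)^j/\sqrt{j!}$. Its part of degree at most $k$ therefore has norm at most $2^{k/2}e^{-\Omega^2/4}$.

Hypercontractivity and Hölder's inequality give $\|g\|_2\le3^k\|g\|_1$ for polynomials $g$ of degree at most $k$. Hence

$$
|\mathbb E[g(Z)e^{i\Omega Z}]|\le e^{-\Omega^2/8}\|g\|_1 .
$$

By the Hahn–Banach theorem, $\sin\Omega z$ and $\cos\Omega z$ can each be changed by at most $e^{-\Omega^2/8}$ in supremum norm so as to become orthogonal to all these polynomials. Substitute the changed functions in

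$$
\sin(\Omega(z-a))=\cos\Omega a\,\sin\Omega z-\sin\Omega a\,\cos\Omega z,
$$

and call the result $\chi$. By (14), it satisfies (10).

Under $Q_0$, the coordinates other than $s$ are standard Gaussian and independent of $s$. The Hermite expansion of $\chi$ thus gives $|\mathbb E_{Q_0}D_vD_{v'}|\le|v\cdot v'|^k$. A random choice provides $\exp(c\sqrt d)$ unit vectors in $e_1^\perp$ whose pairwise inner products have absolute value at most $d^{-1/4}$.

Put $\tau=2d^{-k/8}$. Suppose that a query $f$ has $|\mathbb E_{Q_v}f-\mathbb E_{Q_0}f|>\tau$ for $n$ of these vectors. Sum the corresponding $D_v$ with suitable signs and apply the Cauchy–Schwarz inequality in $L^2(Q_0)$. This gives

$$
n^2\tau^2\le n+n^2d^{-k/4},
$$

so $n\le d^{k/4}$. For $d\ge\varepsilon^{-C}$, we have $\tau<\varepsilon^2/2$, and $k\log d$ is much smaller than $\sqrt d$.

Answer every query by its value under $Q_0$, and treat the output classifier as one more query. Suppose that there are at most $\exp(c'\sqrt d)$ queries, with $c'$ small. For every random seed, and for at least nine tenths of the vectors $v$, the answers are valid for $Q_v$ with tolerance $\tau$ and the output violates (12). Averaging over the seed gives a $v$ on which the algorithm fails with probability at least $9/10$. This proves (a).

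**General algorithms.** We use [14, Proposition 2.4], in the following rescaled form. Assume subexponential hardness of LWE, fix $\nu\in(0,1)$, and let $\sqrt{\log n}\le m\le cn$ and $\Omega=C\sqrt{m\log n}$. Consider samples $(x',e^{iy})$ with $x'\sim\mathcal N(0,I_n)$. No algorithm running in time $n^{O(m^\nu)}$ distinguishes the following cases with constant advantage.

- *Planted:* $y=\Omega\,v\cdot x'+Z'$, for a hidden uniform unit vector $v$ and independent noise $Z'\sim\mathcal N(0,1)$.
- *Null:* $e^{iy}$ is uniform on the circle and independent of $x'$.

Take $n=d-1$, and let $m$ be a small constant times $K/\log d$, rounded to an integer. Put $r_a=\mathbb E\sin(\Omega(Z-a))=-e^{-\Omega^2/2}\sin\Omega a$. From each sample, draw an independent $s\sim\mathcal N(0,1)$ and set $X=(s,x')$ and $a=a(s)$. Set $Y=1$ with probability

$$
\pi q_0(s)\Big(1+\tfrac14\mathbf 1\{|a|\le1\}\big(\sin(y-\Omega a)-e^{-1/2}r_a\big)\Big).
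$$

In the planted case this produces exactly $\eta_x=\pi q_v(x)$, with $\chi(a,z)=e^{-1/2}(\sin(\Omega(z-a))-r_a)$. This $\chi$ satisfies (10), by (14). In the null case, $|\eta_x/\pi-q_0|\le e^{-\Omega^2/2}q_0$.

Run the learner within its time limit, and estimate $\mathbb E[\theta(X)(Y/\pi-q_0(s))]$ from $\mathrm{poly}(1/(\pi\varepsilon))\le\mathrm{poly}(d)$ fresh samples. In the planted case, (12) makes this quantity at least $\varepsilon^2/2$ with probability at least $2/3$. In the null case it is at most $e^{-\Omega^2/2}\le\varepsilon^2/4$ for every classifier. For a metric as in Proposition 1, repeat the test for each of the at most $1/\varepsilon$ candidate values of $\lambda$.

A learner running in time $d^{O((K/\log d)^\nu)}$ would thus distinguish the two cases. This proves (b). ∎
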